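# The Handicap and the Vanishing Principal Minors of a Sufficient Matrix

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Väliaho conjectured in 1997 that the handicap is continuous on the class of sufficient matrices. We determine exactly where this is true. The handicap is continuous at a sufficient matrix $A$ if and only if no two vanishing principal minors of $A$ have index sets differing in a single element. Otherwise every neighborhood of $A$ contains **P**-matrices of every handicap not smaller than that of $A$. For matrices of order at least three, the handicap optimized over row scalings has the same points of continuity. Among sufficient matrices with a prescribed set of vanishing principal minors, the handicap is locally Lipschitz. Finally, prescribing this set can force the handicap to be doubly exponential in the order of the matrix.

## 1. INTRODUCTION

For $A\in\mathbb R^{n\times n}$ and $x\in\mathbb R^n$, put

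$$w_+(x)=\sum_i\max\{x_i(Ax)_i,0\},\qquad w_-(x)=\sum_i\max\{-x_i(Ax)_i,0\}.$$

Following Cottle, Pang, and Venkateswaran [4], call $A$ *column sufficient* if $w_+(x)=0$ implies $w_-(x)=0$, and *sufficient* if both $A$ and $A^T$ are column sufficient. The class **SU** of sufficient matrices lies between the classes $\mathbf P$ and $\mathbf P_0$ of matrices with positive and nonnegative principal minors. By [10, 9, 12], $A$ is sufficient exactly when some $\kappa\ge0$ satisfies

$$w_-(x)\le(1+4\kappa)\,w_+(x)\qquad\text{for all }x\in\mathbb R^n.\tag{1.1}$$

The least such $\kappa$ is the *handicap* $\hat\kappa(A)$. It vanishes precisely for positive semidefinite (psd) matrices, symmetric or not.

The handicap controls the complexity of interior point methods for the linear complementarity problem. The classical iteration bound [10] is linear in it, and that of Ma, Végh, and Vladu [11] is linear in its square root. E.-Nagy and Végh [6] replace it by the *optimized handicap*

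$$\hat\kappa^*(A):=\inf\{\hat\kappa(EA)\mid E\text{ is a positive diagonal matrix}\}.$$

Väliaho [13] gave a method for determining the handicap. He noted that $\hat\kappa$ is continuous on $\mathbf P$, and conjectured [13, Remark 6.1] that it is continuous on all of **SU**. Some hypothesis is needed. For $t>1$ and $\epsilon>0$ the matrix

$$\begin{bmatrix}0&\epsilon\\-t\epsilon&1\end{bmatrix}$$

has $1+4\hat\kappa=t$, whereas its limit as $\epsilon\to0$ is psd. (So the assertion for order two in [13, Remark 4.2(ii)] also needs a hypothesis.) The real problem is to find where the conjecture holds, how it fails elsewhere, and what replaces it. We solve this problem in terms of the family

$$Z(A):=\{S\subset\{1,\dots,n\}\mid\det A_{SS}=0\},$$

which records the complementary sets of variables that fail to be bases. Call the set of all sufficient matrices of order $n$ with a given family $Z$ a *stratum*. Our main results are the following.

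(a) The handicap is continuous at $A\in\mathbf{SU}$ if and only if no two members of $Z(A)$ differ in a single element. At any other $A\in\mathbf{SU}$ it takes every value in $[\hat\kappa(A),\infty)$ in every neighborhood. For $n\ge3$, the points of continuity of $\hat\kappa^*$ are the same.

(b) The handicap is locally Lipschitz on every stratum.

(c) There are strata of order $O(m)$ on which $1+4\hat\kappa\ge2^{2^m}$ throughout.

We know of no earlier treatment of the conjecture. Our starting point is a variant of the operator norm formula for the handicap in [11, Theorem 1.1], which we combine with the results of [13] on matrices of order two and matrices not in $\mathbf P$. The closest predecessors of (c) are the matrices with exponential handicap in [5] and those with large optimized handicap in [6, Proposition 1.6]. The handicap of the latter cannot be removed by diagonal scaling. In (c) it cannot be removed by any change of the matrix that keeps the complementary bases.

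Sections 2 and 3 contain the tools. In Section 4 we compare the handicaps of neighboring matrices and obtain (b). Section 5 proves (a), and shows that detecting a discontinuity is NP-complete even for skew-symmetric matrices. Section 6 proves (c).

## 2. PRELIMINARIES

Let $N=\{1,\dots,n\}$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$, and write $A_{RS}$ for the submatrix with rows $R$ and columns $S$. The vector $e_i$ is the $i$th coordinate vector. Norms are Euclidean for vectors and spectral for matrices. The letters $D$ and $E$ denote positive diagonal matrices, with diagonal elements $d_i$ and $E_{ii}$. Continuity is always understood relative to **SU**.

It is convenient to work with

$$\gamma(A):=\sqrt{1+4\hat\kappa(A)},$$

and to put $\gamma(A)=\infty$ if $A$ is not sufficient. By (1.1), the set $\{A\mid\gamma(A)\le g\}$ is closed for every finite $g$.

Put $p_S(A)=\det A_{SS}$, with $p_\varnothing=1$. A *triple* $(i,j,S)$ consists of distinct $i,j\in N$ and a set $S\subset N-i-j$. For $A\in\mathbf P_0$ and any triple define

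$$q_{ij}^S(A)=\det\begin{bmatrix}A_{SS}&A_{Sj}\\A_{iS}&a_{ij}\end{bmatrix},\qquad h_{ij}^S(A)=\sqrt{p_{S+i}\,p_{S+j}}+\sqrt{p_S\,p_{S+i+j}}.$$

Call two sets *adjacent* if they differ in a single element. Then $h_{ij}^S(A)=0$ if and only if two adjacent sets among $S$, $S+i$, $S+j$, $S+i+j$ belong to $Z(A)$.

If $p_R(A)\ne0$, the *principal pivotal transform* $\mathscr P_RA$ is obtained by exchanging $x_R$ and $y_R$ in $y=Ax$. The operation $\mathscr P_R$ is a smooth involution. It preserves the set of vectors $(x_i(Ax)_i)_{i\in N}$, and hence both $\hat\kappa$ and $\hat\kappa^*$. We shall use Tucker's formula (see [3])

$$p_S(\mathscr P_RA)=p_{R\triangle S}(A)/p_R(A),\tag{2.1}$$

and the fact that $A+\lambda I\in\mathbf P$ whenever $A\in\mathbf P_0$ and $\lambda>0$.

The next theorem collects Theorems 3.2–3.4, 3.6, 3.1, 2.3, 4.1, and 6.2 of [13].

THEOREM 2.1 [13]. *Let $A\in\mathbf{SU}\cap\mathbb R^{n\times n}$.*

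(i) *Every $EA$ is sufficient. Passing to a principal submatrix, or adding a nonnegative diagonal matrix, does not increase $\gamma$.*

(ii) *If $a_{jj}=0$ and $k\ne j$, then $a_{jk}a_{kj}<0$ unless $a_{jk}=a_{kj}=0$.*

(iii) *If $A\in\mathbf P$ is not psd, then $\gamma(A)^2=w_-(x)/w_+(x)$ for some $x$ with $w_+(x)>0$.*

(iv) *If $n=2$ and $A$ is not psd, then $\gamma(A)=\max\{|a_{12}|,|a_{21}|\}/h_{12}^\varnothing(A)$.*

(v) *If $n\ge3$ and $A\notin\mathbf P$, then some proper principal submatrix of a principal pivotal transform of $A$ has the same handicap as $A$.*

## 3. BASIC THEORY

For $A\in\mathbf P_0$ consider the Cayley transforms

$$C_A(D):=(I-DAD)(I+DAD)^{-1}=2(I+DAD)^{-1}-I.$$

In [11, Theorem 1.1] the handicap is expressed through $\sup_D\|(I+DAD)^{-1}\|$. We need the following version.

LEMMA 3.1 (Cf. [11]). *If $A\in\mathbf P_0$, then $\gamma(A)=\sup_D\|C_A(D)\|$.*

*Proof.* Given $x$ and $y=Ax$, put $u=D^{-1}x+Dy$ and $v=D^{-1}x-Dy$. The map $x\mapsto u$ is bijective, and $v=C_A(D)u$. Minimizing over each $d_i$ separately for the second identity, we have

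$$\|v\|^2-\|u\|^2=4(w_--w_+),\qquad\inf_D\|u\|^2=4w_+.$$

Hence, for $g\ge1$, the inequality $\|v\|\le g\|u\|$ holds for all $x$ and $D$ if and only if $w_--w_+\le(g^2-1)w_+$ for all $x$. It remains to note that the supremum is at least one, since $C_A(D)\to I$ as $D\to0$. ∎

Write $d_S=\prod_{i\in S}d_i$ and

$$\pi_A:=\det(I+DAD)=\sum_Sp_S(A)\,d_S^2.$$

Cramer's rule, followed by expansion of the cofactors with respect to the elements of $I$, gives

$$\begin{aligned}\pi_A\,[C_A(D)]_{ii}&=\sum_{S\not\ni i}p_S(A)\,d_S^2-\sum_{S\ni i}p_S(A)\,d_S^2,\\ \pi_A\,[C_A(D)]_{ij}&=-2d_id_j\sum_{S\subset N-i-j}q_{ij}^S(A)\,d_S^2\qquad(i\ne j).\end{aligned}\tag{3.1}$$

By the arithmetic-geometric mean inequality,

$$2d_id_jh_{ij}^S\le p_S+d_i^2p_{S+i}+d_j^2p_{S+j}+d_i^2d_j^2p_{S+i+j}.$$

Multiplying by $d_S^2$ and summing, we obtain

$$2d_id_j\sum_{S\subset N-i-j}h_{ij}^S(A)\,d_S^2\le\pi_A.\tag{3.2}$$

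The next lemma is a quantitative form of the criterion of Cottle and Guu [2], by which sufficiency can be tested on the principal submatrices of order two of all principal pivotal transforms. A related estimate is [6, Lemma 3.3].

LEMMA 3.2. *Let $A\in\mathbf P_0$.*

(i) *If $A$ is sufficient, then $|q_{ij}^S|\le\gamma(A)\,h_{ij}^S$ for all triples.*

(ii) *If $r\ge0$ and $|q_{ij}^S|\le r\,h_{ij}^S$ for all triples, then $\gamma(A)\le1+(n-1)r$.*

*In particular, $A$ is sufficient if and only if $q_{ij}^S=0$ whenever $h_{ij}^S=0$.*

*Proof.* (i) Since $\gamma(A+\lambda I)\le\gamma(A)$ for $\lambda>0$, a passage to the limit allows us to assume that $A\in\mathbf P$. Let $B$ be the principal submatrix of $\mathscr P_SA$ on $\{i,j\}$. It is a Schur complement, so

$$b_{ij}=q_{ij}^S(A)/p_S(A),\qquad h_{ij}^\varnothing(B)=h_{ij}^S(A)/p_S(A).$$

Choose $d_i,d_j$ with $b_{ii}d_i^2=b_{jj}d_j^2$ and $d_i^2d_j^2\det B=1$. Then (3.2) is an equality for $B$, and

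$$|b_{ij}|/h_{ij}^\varnothing(B)=|[C_B(D)]_{ij}|\le\gamma(B)\le\gamma(A).$$

(ii) By (3.1) and (3.2), the diagonal elements of $C_A(D)$ are at most $1$ in absolute value, and the others at most $r$. Apply Lemma 3.1. ∎

Applying (i) to $EA$ with $S=\varnothing$ yields, for $A\in\mathbf{SU}$,

$$\sqrt{E_{ii}/E_{jj}}\;|a_{ij}|\le\gamma(EA)\,h_{ij}^\varnothing(A).\tag{3.3}$$

## 4. HANDICAPS OF NEIGHBORING MATRICES

Let $A,B\in\mathbf{SU}\cap\mathbb R^{n\times n}$. We measure the passage from $A$ to $B$ by two numbers. The first, $\delta=\delta_A(B)$, is the least nonnegative number such that

$$\begin{aligned}|p_S(B)-p_S(A)|&\le\delta\,p_S(A)&&\text{whenever }p_S(A)>0,\\|q_{ij}^S(B)-q_{ij}^S(A)|&\le\delta\,h_{ij}^S(A)&&\text{whenever }h_{ij}^S(A)>0.\end{aligned}$$

The second, $\rho=\rho_A(B)$, is the least nonnegative number such that

$$|q_{ij}^S(B)|\le\rho\,h_{ij}^S(B)\qquad\text{whenever }h_{ij}^S(A)=0.$$

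As $B\to A$ we have $\delta=O(\|B-A\|)$, but $\rho$ need not tend to zero. Lemma 3.2(i) gives $\rho\le\gamma(B)$.

THEOREM 4.1. *If $A,B\in\mathbf{SU}\cap\mathbb R^{n\times n}$ and $\delta<1$, then*

$$\gamma(B)\le\frac{\gamma(A)+n\delta}{1-\delta}+(n-1)\rho.\tag{4.1}$$

*Proof.* Fix $D$ and put $\zeta=\sum_{S\in Z(A)}p_S(B)\,d_S^2\ge0$. Then

$$\pi_B\ge(1-\delta)\pi_A+\zeta.$$

Using (3.1), split $\pi_BC_B(D)-\pi_AC_A(D)$ into four matrices.

(i) The diagonal terms with $S\notin Z(A)$ form a matrix of norm at most $\delta\pi_A$.

(ii) The diagonal terms with $S\in Z(A)$ form a matrix of norm at most $\zeta$.

(iii) The off-diagonal terms with $h_{ij}^S(A)>0$ form a matrix whose elements are at most $\delta\pi_A$ in absolute value, by (3.2). Its norm is at most $(n-1)\delta\pi_A$.

(iv) In the remaining off-diagonal terms $q_{ij}^S(A)=0$, by Lemma 3.2. By (3.2) for $B$, they form a matrix of norm at most $(n-1)\rho\pi_B$.

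Since $\|C_A(D)\|\le\gamma(A)$, it follows that

$$\|C_B(D)\|\le\frac{(\gamma(A)+n\delta)\pi_A+\zeta}{(1-\delta)\pi_A+\zeta}+(n-1)\rho.$$

Here $\zeta/\pi_A$ may be arbitrarily large, however close $B$ is to $A$. But $\gamma(A)+n\delta\ge1-\delta$, so the fraction is largest at $\zeta=0$. Lemma 3.1 now gives (4.1). ∎

THEOREM 4.2. *For every $A\in\mathbf{SU}$ there is a constant $c$ such that all sufficient $B$ close enough to $A$ satisfy*

$$\begin{aligned}\gamma(B)&\ge\max\{\gamma(A)-c\|B-A\|^{1/2},\ \rho_A(B)\},\\ \gamma(B)&\le\gamma(A)+c\|B-A\|+(n-1)\rho_A(B).\end{aligned}$$

*Proof.* Only the bound $\gamma(B)\ge\gamma(A)-c\|B-A\|^{1/2}$ remains to be proved, and we may assume that $\gamma(A)>1$.

Repeated use of Theorem 2.1(v) yields a principal submatrix $A'$ of a principal pivotal transform of $A$ such that $\gamma(A')=\gamma(A)$ and $A'$ is in $\mathbf P$ or has order two. For $B$ near $A$, the same operations yield a matrix $B'$ with $\gamma(B')\le\gamma(B)$ and $\|B'-A'\|=O(\|B-A\|)$.

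*Case I:* $A'\in\mathbf P$. Fix the vector $x$ of Theorem 2.1(iii). Near $A'$, the ratio $w_-(x)/w_+(x)$ is a Lipschitz function of the matrix. So $\gamma(B')\ge\gamma(A')-O(\|B-A\|)$.

*Case II:* $A'$ has order two. By Theorem 2.1(iv) we may assume that $\gamma(A')=|a'_{12}|/h_{12}^\varnothing(A')$, with a positive denominator. Lemma 3.2 gives $\gamma(B')\ge|b'_{12}|/h_{12}^\varnothing(B')$. The assertion follows because $h_{12}^\varnothing$ is locally Hölder with exponent $\frac12$. ∎

Thus the handicaps of a sequence of sufficient matrices $B_\nu\to A$ are bounded if and only if the numbers $\rho_A(B_\nu)$ are bounded. They converge to $\hat\kappa(A)$ if $\rho_A(B_\nu)\to0$.

EXAMPLE 4.1. The exponent $\frac12$ is best possible. By Theorem 2.1(iv),

$$A=\begin{bmatrix}0&2\\-1&1\end{bmatrix}\quad\text{has}\quad\gamma(A+\lambda I)=\sqrt2-\sqrt\lambda+O(\lambda)\quad\text{for small }\lambda\ge0.$$

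We can now prove the corrected form of the conjecture.

THEOREM 4.3. *The restriction of the handicap to any stratum is locally Lipschitz.*

*Proof.* If $Z(A)=Z(B)$, then $h_{ij}^S(A)=0$ implies $h_{ij}^S(B)=0$, and hence $q_{ij}^S(B)=0$. So $\rho_A(B)=0$.

Let $A$ and $B$ range over a small neighborhood of $A_0$ in its stratum. The nonzero $p_S$ and $h_{ij}^S$ are bounded away from zero there, so $\delta_A(B)\le c\|B-A\|$ with a uniform $c$. By (4.1) applied at $A_0$, the function $\gamma$ is bounded in this neighborhood. Then (4.1) gives

$$\gamma(B)-\gamma(A)\le\frac{(\gamma(A)+n)\delta}{1-\delta}=O(\|B-A\|)$$

uniformly, and the roles of $A$ and $B$ may be interchanged. ∎

Rounding errors do not respect strata. Given an a priori upper bound, the handicap can nevertheless be recovered from inexact data by shifting the diagonal.

COROLLARY 4.1. *Let $A\in\mathbf{SU}$ and $g\ge\gamma(A)$. If $\tilde A$ is any matrix with $\|\tilde A-A\|\le\epsilon$, then $B=\tilde A+g\epsilon I$ is sufficient, and*

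$$\hat\kappa(A)-O(\sqrt\epsilon)\le\hat\kappa(B)\le\hat\kappa(A)\qquad(\epsilon\to0),$$

*where the implied constant depends on $A$ and $g$.*

*Proof.* Put $t=\gamma(A)^2$ and fix $x$. Let $T$ be diagonal, with $T_{ii}=t$ if $x_i(Ax)_i>0$ and $T_{ii}=1$ otherwise. Then $x^TTAx\ge0$ and $\|Tx\|\,\|x\|\le\sqrt t\,x^TTx$. Therefore

$$x^TTBx\ge g\epsilon\,x^TTx-\epsilon\|Tx\|\,\|x\|\ge0.$$

Since $1\le T_{ii}\le t$, the quantity $tw_+(x)-w_-(x)$ formed for $B$ is at least $x^TTBx$. So $\gamma(B)\le\gamma(A)$. The lower bound follows from Theorem 4.2. ∎

## 5. POINTS OF CONTINUITY

THEOREM 5.1. *For $A\in\mathbf{SU}\cap\mathbb R^{n\times n}$ the following are equivalent:*

(i) *$\hat\kappa$ is continuous at $A$.*

(ii) *$\hat\kappa$ is bounded on the sufficient matrices near $A$.*

(iii) *Every $\mathbf P_0$-matrix close enough to $A$ is sufficient.*

(iv) *$Z(A)$ contains no two adjacent sets.*

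(v) *In every principal pivotal transform of $A$, each zero diagonal element is the only zero in its row.*

*If these conditions fail, then for every $\kappa\ge\hat\kappa(A)$ there are $\mathbf P$-matrices of handicap exactly $\kappa$ arbitrarily close to $A$.*

*Proof.* Assume (iv). Then all $h_{ij}^S(A)$ are positive, and they remain so for nearby $\mathbf P_0$-matrices. Lemma 3.2 gives (iii). Moreover $\rho_A\equiv0$, so Theorem 4.2 gives (i) and (ii).

If $\hat A=\mathscr P_RA$ has $\hat a_{jj}=\hat a_{jk}=0$ with $k\ne j$, then by (2.1) the adjacent sets $R\triangle\{j\}$ and $R\triangle\{j,k\}$ lie in $Z(A)$. So (iv) also implies (v).

Now assume that (iv) fails. Choose $k$ and an inclusion-minimal $S\subset N-k$ with $p_S=p_{S+k}=0$. The set $S$ is nonempty; let $j\in S$. By minimality, one of the sets $S-j$ and $S-j+k$, say $R$, has $p_R>0$. By (2.1), the principal minors of $\hat A=\mathscr P_RA$ on $\{j\}$ and $\{j,k\}$ vanish. Theorem 2.1(ii) gives

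$$\hat a_{jj}=\hat a_{jk}=\hat a_{kj}=0,\tag{5.1}$$

so (v) fails. The operation $\mathscr P_R$ maps a neighborhood of $A$ homeomorphically onto one of $\hat A$, preserving $\mathbf P_0$, $\mathbf P$, **SU**, $\hat\kappa$, and $\hat\kappa^*$. We may therefore assume that $A=\hat A$.

Consider the following property of a matrix $G$:

$(*)$ For each $T\subset N$, either $p_T(G)>0$, or $j\in T$ and $G_{Tj}=0$.

This property implies $G\in\mathbf P_0$, and it survives small changes of the elements outside column $j$.

We claim that $A_\eta:=A+\eta(I-e_je_j^T)$ has property $(*)$ for every $\eta>0$. Indeed,

$$p_T(A_\eta)=\sum_{W\subset T-j}\eta^{|W|}\,p_{T\setminus W}(A)$$

is a sum of nonnegative terms. If $j\notin T$, the term with $W=T$ is positive. If $j\in T$ and $a_{lj}\ne0$ for some $l\in T$, the term with $T\setminus W=\{j,l\}$ is positive by Theorem 2.1(ii). This proves the claim.

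Fix a small $\eta>0$. Then fix a small $\epsilon>0$ such that the segment from $A_\eta$ to

$$G:=A_\eta+\epsilon\,e_je_k^T$$

consists of matrices with property $(*)$. By (5.1) and Theorem 2.1(ii), $G$ is not sufficient. So (iii) fails.

The polygonal path from $A$ through $A_\eta$ to $G$ lies in $\mathbf P_0$. Its translate by $\lambda I$, $\lambda>0$, lies in $\mathbf P$, where $\hat\kappa$ is continuous. At the initial point, $\hat\kappa(A+\lambda I)\le\hat\kappa(A)$. At the terminal point, $\hat\kappa(G+\lambda I)\to\infty$ as $\lambda\to0$, because the sublevel sets of $\gamma$ are closed and $G\notin\mathbf{SU}$. Hence any prescribed $\kappa\ge\hat\kappa(A)$ is attained on the translated path for all small $\lambda$. Since $\eta$, $\epsilon$, and $\lambda$ can be arbitrarily small, the last assertion follows, and (i) and (ii) fail. ∎

EXAMPLE 5.1. The handicap is continuous at every singular irreducible $M$-matrix, since its proper principal minors are positive. It is discontinuous at the matrix of ones of any order $n\ge3$. It is also discontinuous at the matrix

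$$\begin{bmatrix}Q&-B^T\\B&0\end{bmatrix}$$

of every linear or convex quadratic program in which $B$ has at least two rows.

From order three on, row scaling removes none of the discontinuities.

THEOREM 5.2. *Let $n\ge3$ and $A\in\mathbf{SU}\cap\mathbb R^{n\times n}$. If the conditions of Theorem 5.1 hold, then $\hat\kappa^*$ is continuous at $A$. Otherwise it is unbounded on the $\mathbf P$-matrices in every neighborhood of $A$.*

*Proof.* *Case I: the conditions hold.* Since $Z(EA)=Z(A)$, each function $B\mapsto\hat\kappa(EB)$ is continuous at $A$. Their infimum is thus upper semicontinuous at $A$.

For lower semicontinuity, let $B_\nu\to A$ and $\gamma(E^\nu B_\nu)\le g$, where the $E^\nu$ are positive diagonal matrices. We must show that $\inf_E\gamma(EA)\le g$. Pass to a subsequence along which every ratio $E^\nu_{ii}/E^\nu_{jj}$ converges in $[0,\infty]$. Partition $N$ into the classes within which the limits are finite and positive.

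By (3.3) for $B_\nu$, we have $a_{ij}=0$ whenever $E^\nu_{ii}/E^\nu_{jj}\to\infty$. So $A$ is block triangular with respect to these classes. The same is true of $C_A(D)$, whose diagonal block on a class $K$ is $C_{A_{KK}}(D_{KK})$. The identity $C_{EA}(D)=E^{1/2}C_A(E^{1/2}D)E^{-1/2}$ gives

$$\gamma(EA)=\sup_D\|E^{1/2}C_A(D)E^{-1/2}\|.\tag{5.2}$$

Put $E=E^\nu$ in (5.2). The elements of $C_A(D)$ are bounded by $\gamma(A)$, so the off-diagonal blocks tend to zero uniformly in $D$. On a class $K$, suitable scalar multiples of $E^\nu_{KK}$ converge to a positive diagonal matrix $\bar E$. By Theorem 2.1(i) and closedness, $\gamma(\bar EA_{KK})\le g$. So the diagonal blocks converge uniformly to matrices of norm at most $g$. Hence $\limsup_\nu\gamma(E^\nu A)\le g$.

*Case II: the conditions fail.* As before, assume that $A$ satisfies (5.1), and start from $A_\eta$. We first arrange that some element $(l,j)$ with $l\notin\{j,k\}$ is nonzero. This is already so unless column $j$, and with it row $j$, vanishes. In that event choose any $l\notin\{j,k\}$ and add $\eta(e_le_j^T-e_je_l^T)$. Property $(*)$ is kept, because the minor on a set $T\supset\{j,l\}$ becomes $\eta^2p_{T-j-l}(A_\eta)>0$.

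Small changes of the elements $(j,k)$ and $(k,l)$ now yield a matrix $G\in\mathbf P_0$, as close to $A$ as we wish, with

$$g_{jj}=g_{kj}=0,\qquad g_{jk}g_{kl}g_{lj}\ne0.$$

Apply (3.3) to $G+\lambda I$ for the pairs $(j,k)$, $(k,l)$, $(l,j)$, and multiply. For every $E$,

$$\gamma(E(G+\lambda I))^3\ge\frac{|g_{jk}g_{kl}g_{lj}|}{h_{jk}^\varnothing\,h_{kl}^\varnothing\,h_{lj}^\varnothing},$$

where the denominator is evaluated at $G+\lambda I$. As $\lambda\to0$, its first factor tends to zero and the other two stay bounded. So $\hat\kappa^*(G+\lambda I)\to\infty$. ∎

Condition (iv) involves exponentially many minors. Unless P = NP, it cannot be replaced by a polynomial time test.

COROLLARY 5.1. *It is NP-complete to decide whether the handicap is discontinuous at a given skew-symmetric integer matrix.*

*Proof.* A skew-symmetric matrix is psd, and its principal minors of odd order vanish. By Theorem 5.1 it is a point of discontinuity exactly when some principal minor of even order vanishes. So the problem is in NP.

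Take an instance of the NP-complete subset sum problem [7], with positive integers $b_1,\dots,b_m$ and positive target $b$. Let $L=1+b+\sum_ib_i$ and

$$(c_1,\dots,c_{2m+1})=(3L+b_1,\ 3L,\ \dots,\ 3^mL+b_m,\ 3^mL,\ -b).$$

Define a skew-symmetric matrix on $\{0,\dots,2m+1\}$ by $a_{0i}=c_i$ for $i\ge1$ and $a_{ij}=1$ for $1\le i<j$. Its principal Pfaffians of even order avoiding the index $0$ equal one. Those containing $0$ are the alternating sums of the subsequences of $c$ of odd length.

Such a sum can vanish only if the multiples of $L$ cancel. This means that each pair $(3^iL+b_i,\,3^iL)$ is used entirely or not at all. The last term must then be used, and the sum equals $\sum_{i\in J}b_i-b$, where $J$ is the set of pairs used. Every $J\subset\{1,\dots,m\}$ occurs in this way. ∎

## 6. HANDICAPS FORCED BY VANISHING MINORS

The stratum $\mathbf P$ contains the identity matrix, and one might expect every stratum to contain matrices of small handicap. This is far from true.

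THEOREM 6.1. *For every $m\ge1$ there is a rational sufficient matrix $A$ of rank three and order $O(m)$ such that every sufficient $B$ of the same order with $Z(B)=Z(A)$ satisfies*

$$1+4\hat\kappa(B)\ge2^{2^m}.$$

The construction takes place in the real projective plane, whose points and lines we represent by nonzero vectors of $\mathbb R^3$. Let

$$M=\begin{bmatrix}1&0&0\\0&0&2\\0&-1&0\end{bmatrix},\qquad f(u)=u_1^2+u_2u_3,\qquad F(\ell)=2\ell_1^2-\ell_2\ell_3.$$

Then $f$ and $F$ are the quadratic forms of $M$ and of its adjugate. With distinct points $u^1,\dots,u^n$ we associate the matrix $A=[(u^i)^TMu^j]$. Its principal minors are

$$p_{\{i\}}=f(u^i),\qquad p_{\{i,j\}}=F(u^i\times u^j),\qquad p_{\{i,j,k\}}=2\det[u^i,u^j,u^k]^2,\tag{6.1}$$

and all its minors of higher order vanish.

We shall choose fifteen points whose vanishing minors determine $M$. Further points will then fix the position of these fifteen. They are taken from the open set

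$$\Omega=\{u\mid u_1^2<8u_2u_3\},$$

where they cannot destroy sufficiency. Define

$$a(s)=(s,1,-s^2),\qquad c(r)=(-4r,1,2r^2),\qquad\ell(r)=(r,2r^2,1).$$

We have $f(a(s))=0$ and $F(\ell(r))=0$. The points $b^\pm(r)=c(r)\pm\theta(1,0,-r)$ lie on the line $\ell(r)$. Let $\Gamma_0$ consist of

$$a(s),\quad s\in\{1,2,3,4,-8-\eta\},\qquad\text{and}\qquad b^\pm(r),\quad r\in\{3,4,5,6,7\}.$$

LEMMA 6.1. *There is a rational $\theta\in(0,1)$ with the following property. If $0<\eta\le1$, then the matrix $A$ associated with $\Gamma_0$ together with any finite subset of $\Omega$ is sufficient. Its zero diagonal elements are those of the five points $a(s)$, and its vanishing principal minors of order two are those of the five pairs $b^\pm(r)$.*

*Proof.* If the line $\ell$ passes through $u$, then

$$4u_2u_3F(\ell)=(8u_2u_3-u_1^2)\,\ell_1^2+(\ell_2u_2-\ell_3u_3)^2.\tag{6.2}$$

So if $u\in\Omega$, then $F$ is positive on every line through $u$. Clearly $f(u)>0$ as well.

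By (6.2), $F$ is also positive on every line through $c(r)$ other than $\ell(r)$. Moreover,

$$f(c(r))=18r^2,\qquad\ell(r)^Tc(r')=2(r-r')^2,\qquad\ell(r)^Ta(s)=(2r-s)(r+s).$$

Hence $f(c(r))$, $F(c(r)\times c(r'))$, and $F(c(r)\times a(s))$ are positive for distinct $r,r'\in\{3,\dots,7\}$ and $s\in\{1,2,3,4\}\cup[-9,-8]$. By compactness they stay positive when $c$ is replaced by $b^\pm$, for a small $\theta$ independent of $\eta$. Finally,

$$a(s)^TMa(s')=(s-s')(s+2s').\tag{6.3}$$

So the principal minor of $a(s),a(s')$ is $(s-s')^2(s+2s')(s'+2s)$, which is positive for distinct values from our list.

Thus $A\in\mathbf P_0$, and its vanishing principal minors of orders one and two are as stated. In particular, none of the five lines $\ell(r)$ contains a third point of the configuration. We now apply Lemma 3.2 to each triple $(i,j,S)$.

(i) Let $S=\varnothing$. If $p_{\{i,j\}}=0$, then $p_{\{i\}}p_{\{j\}}>0$. So $h_{ij}^S>0$.

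(ii) Let $S=\{k\}$. If $p_{\{k,i\}}p_{\{k,j\}}=0$, then $p_{\{k\}}>0$ and the three points are not collinear. So again $h_{ij}^S>0$.

(iii) If $|S|=2$, then $(q_{ij}^S)^2=p_{S+i}\,p_{S+j}$, whence $|q_{ij}^S|\le h_{ij}^S$.

(iv) If $|S|\ge3$, then $q_{ij}^S=0$.

It follows that $A$ is sufficient. ∎

A *realization* of a finite point set $\Lambda$ is a map from $\Lambda$ to the real projective plane under which three points are collinear exactly when their images are.

We use von Staudt's constructions in the following standard form. Suppose that the coordinates of a bounded number of points can be computed from $1$ by $k$ arithmetic operations. Then these points belong to a sequence of $O(k)$ rational points that starts with four points in general position, and in which every later point is the intersection of two distinct lines joining earlier points. By induction along the sequence, each of its realizations is the restriction of a projective transformation. The use of repeated squaring in this setting is due to Goodman, Pollack, and Sturmfels [8].

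LEMMA 6.2. *Let $\eta=8^{-2^m}$. One can add $O(m)$ rational points of $\Omega$ to $\Gamma_0$ so that every realization of the resulting set $\Lambda$ agrees on $\Gamma_0$ with a projective transformation.*

*Proof.* The points $o^1=(0,1,1)$ and $o^2=(0,1,3)$ lie in $\Omega$. The line joining them misses $\Gamma_0$, and $o^1,o^2,a(1),a(2)$ are in general position. Since $\eta$ is obtained by $m$ squarings, there is a von Staudt configuration $\Gamma\supset\Gamma_0\cup\{o^1,o^2\}$ with $O(m)$ points.

We shrink two copies of $\Gamma$ into $\Omega$. Choose a rational linear functional $\varphi$ that vanishes at no point of $\Gamma$, and put

$$H_\alpha u=\epsilon u+\varphi(u)\,o^\alpha,\qquad\alpha=1,2.$$

For a small rational $\epsilon>0$, the map $H_\alpha$ is invertible and $H_\alpha\Gamma\subset\Omega$. As a projective transformation, it fixes $o^\alpha$ and every line through $o^\alpha$. Let

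$$\Lambda=\Gamma_0\cup H_1\Gamma\cup H_2\Gamma.$$

Let $\psi$ be a realization of $\Lambda$. After composing it with a projective transformation, we may assume that it fixes $o^1,o^2,a(1),a(2)$. On $H_\alpha\Gamma$ it agrees with a projective transformation $G_\alpha$, which fixes $o^\alpha$.

Take $u\in\Gamma_0\cup\{o^1,o^2\}$ with $u\ne o^\alpha$. The point $u$ lies on the line joining $o^\alpha$ and $H_\alpha u$. Therefore $\psi(u)$ lies on the image of the line $o^\alpha u$ under $G_\alpha$. Taking for $u$ the other three fixed points, we see that $G_\alpha$ fixes three distinct lines through $o^\alpha$. Hence it fixes all lines through $o^\alpha$.

So for $u\in\Gamma_0$ the point $\psi(u)$ lies on both of the distinct lines $o^1u$ and $o^2u$. Thus $\psi(u)=u$. ∎

*Proof of Theorem 6.1.* Let $A$ be associated with the set $\Lambda$ of Lemma 6.2. It is rational, has rank three, and is sufficient by Lemma 6.1. Let $B$ be sufficient with $Z(B)=Z(A)$.

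*Step 1: $B$ has rank three.* Let $R$ index three noncollinear points, so that $p_R(B)>0$. All principal minors of $B$ of order at least four vanish. For distinct $i,j\notin R$ we therefore have $p_{R+i}(B)=0$ and $h_{ij}^R(B)=0$. Lemma 3.2 gives $q_{ij}^R(B)=0$. So the Schur complement of $B_{RR}$ is zero, and $B=XY^T$ with $X,Y\in\mathbb R^{n\times3}$.

*Step 2: the rows of $X$, and those of $Y$, realize $\Lambda$.* Write $X_T$ for the rows of $X$ indexed by $T$. If $T$ indexes three noncollinear points, then $\det X_T\det Y_T=p_T(B)\ne0$.

If $S+j$ indexes three collinear points, choose $i$ so that $S+i$ does not. Then $h_{ij}^S(B)=0$, whence $q_{ij}^S(B)=q_{ji}^S(B)=0$. Up to sign these minors are $\det X_{S+i}\det Y_{S+j}$ and $\det X_{S+j}\det Y_{S+i}$. So $\det X_{S+j}=\det Y_{S+j}=0$.

By Lemma 6.2 there are now a matrix $M'$ and nonzero scalars $\lambda_i,\mu_i$ such that

$$b_{ij}=\lambda_i\mu_j\,(u^i)^TM'u^j\qquad\text{for }u^i,u^j\in\Gamma_0.\tag{6.4}$$

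*Step 3: we may take $M'=M$ or $M'=M^T$.* The quadratic form of $M'$ vanishes at five points of the nondegenerate conic $f=0$, so it is a multiple of $f$. The multiple is nonzero, because the form does not vanish at $b^+(3)$. After rescaling, $M'$ and $M$ have the same symmetric part $W$, which is nonsingular.

Write the skew-symmetric parts of $M$ and $M'$, as bilinear forms in $u$ and $v$, as $\omega^T(u\times v)$ and $\omega'^T(u\times v)$. The principal minors of order two, as quadratic forms in $u\times v$, then have the matrices

$$\operatorname{adj}W+\omega\omega^T\qquad\text{and}\qquad\operatorname{adj}W+\omega'\omega'^T.$$

The first form is $F$. The second vanishes at the five points $\ell(r)$ of the nondegenerate conic $F=0$, so it equals $\tau F$ for some $\tau$. Thus

$$(1-\tau)\operatorname{adj}W=\tau\,\omega\omega^T-\omega'\omega'^T.$$

The right side has rank at most two. Hence $\tau=1$ and $\omega'=\pm\omega$, as required.

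*Step 4: the estimate.* Let $i,j,k$ index $a(1)$, $a(4)$, $a(-8-\eta)$. The corresponding diagonal elements of $B$ are zero. So Lemma 3.2(i) gives $|b_{ij}/b_{ji}|\le\gamma(B)^2$, and likewise for every ordered pair among $i,j,k$. Consequently both

$$\left|\frac{b_{ij}b_{jk}b_{ki}}{b_{ji}b_{kj}b_{ik}}\right|$$

and its reciprocal are at most $\gamma(B)^6$. The scalars in (6.4) cancel from this ratio. By (6.3), either the ratio or its reciprocal equals

$$\frac32\cdot\frac{12+2\eta}{\eta}\cdot\frac{6+\eta}{15+2\eta}>\frac1\eta.$$

Therefore $1+4\hat\kappa(B)=\gamma(B)^2\ge\eta^{-1/3}=2^{2^m}$. ∎

REMARK 6.1. The encoding length $L$ of $A$ is at least exponential in $m$. So there is no conflict with the bound $\hat\kappa\le2^{O(L)}$ of [6].

REMARK 6.2. No stratum forces more than doubly exponential growth. Given a nonempty stratum with family $Z$, consider the following system in the elements of a matrix and one further variable $r\ge0$:

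$$p_S=0\quad(S\in Z),\qquad r\,p_S\ge1\quad(S\notin Z),$$

$$(q_{ij}^S)^2\le r\,(p_{S+i}\,p_{S+j}+p_S\,p_{S+i+j})\quad\text{for all triples}.$$

By Lemma 3.2 the system is consistent, and each solution gives a matrix of the stratum with $\gamma\le1+(n-1)\sqrt r$. A consistent system of $s$ nonstrict polynomial inequalities in $k$ variables, with degrees at most $d\ge2$ and integer coefficients of $\beta$ bits, has a solution of norm at most $2^{(\beta+\log s)d^{O(k)}}$; see [1]. So every nonempty stratum of order $n\ge2$ contains a matrix of handicap at most $2^{2^{O(n^2\log n)}}$.
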